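\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,fullpage,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\let\hat\widehat

\begin{document}

\title{How Many Embedding Dimensions Determine a Knowledge Graph?\\
A Rigidity Threshold for the Latent Graphical Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
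\maketitle

\begin{abstract}
Knowledge extracted from electronic health records is often shared as one short vector per code, built from the leading eigenpairs of a pointwise mutual information matrix. In the latent graphical block model of Lu, Jin and Cai, this matrix estimates a covariance $\Sigma$ that encodes clusters of synonymous codes and a conditional dependence graph on the clusters. The graph is read from a matrix inverse, whereas an embedding discards the small eigenvalues that dominate an inverse. We ask how many leading eigenpairs of $\Sigma$ determine the model. For every connected graph and almost all parameters, the answer comes from the rigidity of bar frameworks. Let $g$ be the least integer for which the graph is independent in the generic rigidity matroid of $\RR^{g-1}$. First, three eigenpairs determine the clusters and the noise variances. Second, when these and the graph are given, $r$ eigenpairs determine the latent precision matrix if and only if $r\ge g$. Third, $g+1$ eigenpairs single out the true model among all models with no more clusters and edges, and the extra eigenpair cannot in general be omitted. Thus five dimensions determine a connected planar knowledge graph and its weights, whatever the number of codes. We also give a reconstruction algorithm that runs in polynomial time for graphs of bounded degeneracy and is stable at each fixed model.
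\end{abstract}

\section{Introduction}

Patient-level electronic health records (EHR) can rarely leave the institution that holds them, but embedding vectors for EHR codes can. A standard construction computes the pointwise mutual information (PMI) matrix of the codes and keeps its $r$ leading eigenpairs \citep{beam,xu}. Anyone who receives the vectors has these eigenpairs and nothing else.

\citet{lu} introduced the latent graphical block model (LGBM) to connect the PMI matrix with a conditional dependence graph. They place a Gaussian prior with covariance $\Sigma=AO^{-1}A\T+\Gamma$ on the code vectors of the random walk model of \citet{arora}, and use the PMI matrix as an estimate of $\Sigma$. Here $A$ assigns codes to clusters of synonyms, $\Gamma$ is diagonal, and the support of $O$ is the knowledge graph. Their estimator takes the whole matrix as input. It finds clusters with the COD algorithm of \citet{bunea} and inverts the averaged matrix with CLIME \citep{clime}.

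This leaves open whether the \emph{embedding} still contains the knowledge graph. A rank-$r$ truncation of $\Sigma$ has no inverse, and it omits the part of the spectrum that contributes most to $\Sigma^{-1}$. We show that the graph nevertheless survives in very few dimensions, and we find how many.

There is a substantial literature on reconstructing a matrix from spectral data. Two eigenpairs determine a Jacobi or an arrow matrix under nondegeneracy conditions \citep{borges}; these are the cases of a known path and a known star. \citet{decastro} recover a graph from all of its eigenspaces. \citet{segarra} also allow an incomplete set of eigenvectors, under conditions to be checked on those eigenvectors. \citet{jiang} use random projections to preserve partial orthogonality approximately, in a dimension logarithmic in the number of nodes. The closest work is that of \citet{bst}, who study the reweightings of a graph that keep its first $r$ Laplacian eigenpairs. They propose, as a heuristic with exceptions, that a generic graph with $K$ vertices and edge set $E$ has no other such reweighting when
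\begin{equation}\label{eq:count}
|E|\le \binom K2-\binom{K-r+1}{2}=(r-1)K-\binom r2 .
\end{equation}
We know of no earlier necessary and sufficient condition on a general graph, even when the graph is given. Rigidity theory has previously entered Gaussian graphical models through the number of samples needed for estimators to exist \citep{gs,bernstein}. There the vectors attached to the vertices are generic. In our problem they are eigenvectors of the unknown matrix, and the main difficulty is that they need not be generic.

We obtain three results. First, three dimensions reveal the synonyms, for any number of clusters. Second, for a given graph, the set of precision matrices with the same $r$-dimensional embedding has dimension equal to the number of redundant bars in a generic framework of that graph in $\RR^{r-1}$. For matrices with a free diagonal, this replaces the count \eqref{eq:count} by an exact criterion. Third, one further dimension pays for not knowing the graph. These results concern the exact eigenpairs of $\Sigma$. We complement them with a local stability bound, and show that the bound cannot be uniform in the size of the graph.

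Section~\ref{sec:model} sets up the model and the graph invariant. Section~\ref{sec:est} describes a reconstruction procedure. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:ex} evaluates them on several families of graphs. The main proofs are in the Appendix.

\section{Spectral Embedding of the Latent Graphical Block Model}\label{sec:model}

\subsection{The Model and Its Embedding}

An LGBM on the codes $[d]=\{1,\dots,d\}$ is a triple $(G,O,\Gamma)$. The partition $G=\{G_1,\dots,G_K\}$ of $[d]$ has assignment matrix $A\in\{0,1\}^{d\times K}$, and $O\in\RR^{K\times K}$ is positive definite. The noise matrix is $\Gamma=\diag(\gamma_1,\dots,\gamma_d)$, with $\gamma_i=0$ if $i$ is alone in its cluster and $\gamma_i>0$ otherwise. The covariance is
\[
\Sigma=AQA\T+\Gamma,\qquad Q=O^{-1}.
\]
The \emph{knowledge graph} $H=([K],E)$ joins $k\ne l$ when $O_{kl}\neq0$. Models that differ only in the numbering of clusters are identified. As in the theoretical assumptions and simulations of \citet{lu}, $O$ and $\Gamma$ are free parameters; we do not impose the common conditional variance used there to motivate the model.

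Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_1,\dots,u_d$. For $1\le r\le d$ put $U=(u_1,\dots,u_r)$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$. The \emph{$r$-dimensional embedding} consists of the rows of $U\Lambda^{1/2}$, up to a common rotation. When the eigenvalues are distinct, it carries the same information as $\Lambda$ and $U$, up to the signs of the columns. We write $U_i$ for the $i$th row of $U$, and likewise for the matrices $Y$ and $B$ below.

\begin{definition}
A model with covariance $\Sigma'$ \emph{shares the $r$-dimensional embedding} of $\Sigma$ if $\Sigma'U=U\Lambda$ and the $r$ largest eigenvalues of $\Sigma'$, counted with multiplicity, are $\lambda_1,\dots,\lambda_r$.
\end{definition}

The eigenvalue equation separates into one equation for $\Gamma$ and one for $O$.

\begin{proposition}[Embedding equations]\label{prop:eq}
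Let $B=A\T U$ and $Y=QB$. Then
\begin{equation}\label{eq:emb}
U_i(\Lambda-\gamma_iI)=Y_k\quad(i\in G_k),\qquad\qquad OY=B.
\end{equation}
If $O'$ is positive definite and $\Sigma'=A{O'}^{-1}A\T+\Gamma$, then $\Sigma'U=U\Lambda$ if and only if $O'Y=B$.
\end{proposition}

\begin{proof}
The equation $\Sigma U=U\Lambda$ reads $U\Lambda-\Gamma U=AY$. Also $(\Sigma'-\Sigma)U=A({O'}^{-1}B-Y)$, and $A$ has full column rank.
\end{proof}

\subsection{Stresses of the Knowledge Graph}

Let $\cL_H$ be the space of real symmetric $K\times K$ matrices whose off-diagonal entries vanish outside $E$. Its dimension is $K+|E|$.

\begin{definition}
The \emph{stresses} of $H$ at $X\in\RR^{K\times r}$ form the space $\cS_H(X)=\{\Delta\in\cL_H:\Delta X=0\}$. Put
\[
\delta_r(H)=\min_{X\in\RR^{K\times r}}\dim\cS_H(X),\qquad g=g(H)=\min\{r:\delta_r(H)=0\}.
\]
\end{definition}

The minimum defining $\delta_r(H)$ is attained on a dense open set of $X$. The number $g(H)$ is known as the rank, or generic completion rank, of $H$. By Theorem~2.4 of \citet{gs}, $\delta_r(H)$ equals $|E|$ minus the rank of $E$ in the generic rigidity matroid of $\RR^{r-1}$. In other words, place the vertices generically in $\RR^{r-1}$ and regard the edges as rigid bars. Then $\delta_r(H)$ counts the redundant bars. Our proofs use only the definition above.

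\section{Reconstruction from the Embedding}\label{sec:est}

Let $(\hat U,\hat\Lambda)$ be the $r$ leading eigenpairs of a symmetric estimate $\hat\Sigma$, and let $\tau\ge0$ be a tolerance. The procedure solves \eqref{eq:emb} in three steps. A regression \emph{fits} if its least squares residual has Euclidean norm at most $\tau$.

\paragraph{Step I.} For each pair $i\ne j$, regress $(\hat U_i-\hat U_j)\hat\Lambda$ on $\hat U_i$ and $\hat U_j$, and link $i$ to $j$ if the regression fits. The connected components form the partition $\hat G$, with $\hat K$ clusters and assignment matrix $\hat A$. If $i$ is linked to some $j$, let $\hat\gamma_i$ be the coefficient of $\hat U_i$ in one such regression. Otherwise let $\hat\gamma_i=0$.

\paragraph{Step II.} Put $\hat B=\hat A\T\hat U$. For each cluster choose any $i\in\hat G_k$ and put $\hat Y_k=\hat U_i(\hat\Lambda-\hat\gamma_iI)$.

\paragraph{Step III.} Recover $O$ one row at a time with Algorithm~\ref{alg}. By symmetry, each recovered row removes unknowns from the remaining rows. Vertices of high degree therefore cause no difficulty.

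\begin{algorithm}[htb]
\caption{Peeling}\label{alg}
\begin{algorithmic}
\STATE Input: $\hat Y$, $\hat B$ and $\tau$. Set $R=[\hat K]$ and $\hat O=0$.
\WHILE{$R\neq\emptyset$}
\STATE For $k\in R$, put $\hat\rho_k=\hat B_k-\sum_{l\notin R}\hat O_{kl}\hat Y_l$.
\STATE Find $k\in T\subseteq R$, with $|T|$ as small as possible, such that the regression of $\hat\rho_k$ on $\{\hat Y_l:l\in T\}$ fits. Report failure if there is none with $|T|<r$.
\STATE For $l\in T$, set $\hat O_{kl}=\hat O_{lk}$ equal to the coefficient of $\hat Y_l$. Remove $k$ from $R$.
\ENDWHILE
\STATE Output: $\hat O$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

We treat in turn the clusters, the weights of a given graph, the graph itself, and the procedure of Section~\ref{sec:est}. Let $\theta$ be the list of parameters of the true model: the diagonal entries of $O$, its entries on $E$, and the nonzero $\gamma_i$. The following assumptions hold in all the theorems. They concern only the true model, and competing models need not satisfy them.

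\begin{assump}\label{as:conn}
The graph $H$ is connected and $K\ge2$.
\end{assump}

\begin{assump}\label{as:gen}
The parameter $\theta$ is \emph{generic}: its entries are algebraically independent over $\QQ$.
\end{assump}

\begin{remark}
For given $G$ and $H$, Assumption~\ref{as:gen} excludes a set of Lebesgue measure zero. Some form of Assumption~\ref{as:conn} is needed, since otherwise $\Sigma$ is block diagonal and the leading eigenvectors can miss a whole component. No condition is placed on the cluster sizes or on the eigenvalues of $O$.
\end{remark}

\subsection{Clustering Recovery}

\begin{theorem}\label{thm:cluster}
The eigenvalues of $\Sigma$ are distinct. If $r\ge3$, then two codes $i\ne j$ belong to the same cluster if and only if
\[
(U_i-U_j)\Lambda\in\spn(U_i,U_j).
\]
In that case the unique representation is $(U_i-U_j)\Lambda=\gamma_iU_i-\gamma_jU_j$.
\end{theorem}

The COD criterion compares two rows of $\Sigma$ in $d-2$ positions. Theorem~\ref{thm:cluster} replaces it, at the population level, by a single $3\times3$ determinant. The proof is in Appendix~\ref{app:cluster}.

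\subsection{Precision Matrix and Graph Recovery}

The next theorem measures exactly what an embedding loses when the graph is given. It is proved in Appendix~\ref{app:weights}.

\begin{theorem}\label{thm:weights}
For every $r$, we have $\dim\cS_H(Y)=\delta_r(H)$. The positive definite $O'\in\cL_H$ for which $(G,O',\Gamma)$ shares the $r$-dimensional embedding form a neighborhood of $O$ in the affine space $O+\cS_H(Y)$. In particular, $O$ is the only such matrix if and only if $r\ge g(H)$.
\end{theorem}

\begin{remark}
The content of the theorem is that $Y$ attains the generic value of $\dim\cS_H$, although $Y$ itself can be far from generic. Take singleton clusters and a star with center $1$. For a leaf $k$ we have $Y_{ka}=O_{k1}Y_{1a}/(\lambda_a^{-1}-O_{kk})$. When $r=3$, all the leaves therefore lie on one conic in the projective plane, a classical degenerate position in rigidity theory. The theorem says that such coincidences never create a stress of the graph that produced them.
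\end{remark}

Our main theorem assumes no knowledge of the clusters, the noise or the graph. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Say that $r$ dimensions \emph{determine the model} if $(G,O,\Gamma)$ is the only LGBM with at most $K$ clusters and at most $|E|$ edges that shares the $r$-dimensional embedding.
\begin{enumerate}
\item[(i)] If $r\ge g+1$, then $r$ dimensions determine the model.
\item[(ii)] If $r\le g-1$, they do not.
\item[(iii)] Suppose that $g\ge3$, that $H$ contains a complete graph on $g+1$ vertices with one edge removed, and that $O_{kl}<0$ on every edge. Then $g$ dimensions do not determine the model: a different graph with at most $|E|$ edges gives the same embedding.
\end{enumerate}
\end{theorem}

Hence the least sufficient dimension is $g$ or $g+1$. Both values occur for every $g\ge3$, as Section~\ref{sec:ex} shows. We do not characterize all the models for which $g$ suffices.

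\begin{remark}
Any $r$ rows of $U$ are linearly independent (Lemma~\ref{lem:transfer}). So no embedding vector is an exact combination of fewer than $r$ others, whatever the graph. The sparse relations that reveal the graph hold between $U$ and $U\Lambda$, as in \eqref{eq:emb}.
\end{remark}

\subsection{Computation and Stability}

The \emph{degeneracy} $\kappa$ of $H$ is the least integer such that every nonempty subgraph has a vertex of degree at most $\kappa$. It is at most the maximum degree. We check in Section~\ref{sec:ex} that $g+1\le\kappa+2\le2g$, so the dimension required below is within a factor of two of the optimum.

\begin{theorem}\label{thm:alg}
Let $r\ge\kappa+2$. There are $c,C>0$, depending on the model and on $r$, with the following property. If $\|\hat\Sigma-\Sigma\|_2\le\varepsilon$ and $C\varepsilon\le\tau\le c$, then the procedure of Section~\ref{sec:est} returns the true partition and the true graph, and
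\[
\|\hat O-O\|_{\max}+\max_i|\hat\gamma_i-\gamma_i|\le C\varepsilon .
\]
It solves at most a constant times $d^2+K^{\kappa+2}$ least squares problems, each with $r$ equations. For $\varepsilon=\tau=0$ it is exact.
\end{theorem}

The proof is in Appendix~\ref{app:alg}.

\begin{remark}[Limits of stability]
No method has constants that are uniform over sparse, well-conditioned models. Take singleton clusters and the path $1,\dots,K$, with $K\ge r+3$. Let $O$ have entries $-1$ on the edges, $3$ in the first $r$ diagonal positions and $9$ in the others. Then $r$ eigenvalues of $O$ lie in $(1,5)$ and the rest lie in $(7,11)$. For an eigenvalue $\mu<5$ with unit eigenvector $v$, the recursion $v_{k-1}=(9-\mu)v_k-v_{k+1}$, started from $v_{K+1}=0$, gives $|v_{k-1}|\ge3|v_k|$ for $k>r$. Now add the edge $\{K-2,K\}$ with weight $-1/2$. By the Davis--Kahan theorem, $U\Lambda U\T$ moves by at most a constant times $\sqrt r\,3^{r-K}$.

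Thus the number of coordinates can stay bounded while the precision needed in each grows with $K$. In particular, we do not claim that the high-dimensional PMI error bound of \citet{lu} is small enough for Theorem~\ref{thm:alg} to apply.
\end{remark}

\section{Examples}\label{sec:ex}

Three elementary bounds on $g$ cover most of Table~\ref{tab}. First, $g\le\kappa+1$. Indeed, take $X$ with $\kappa+1$ columns and with any $\kappa+1$ rows independent. The row of a stress at a vertex of degree at most $\kappa$ must vanish, and we delete that vertex and repeat. Second, $g\ge\kappa/2+1$. Some subgraph, on $n$ vertices say, has at least $\kappa n/2$ edges, and it carries a stress whenever $n+\kappa n/2>nr$. Third, $g$ is at least the size of any clique. If $r$ is smaller than that size, there is a nonzero $z$ supported on the clique with $z\T X=0$, and $zz\T$ is a stress. The values for grids and planar graphs are in Section~3 of \citet{gs}; the planar bound goes back to Gluck.

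\begin{table}[htb]
\centering
\begin{tabular}{lccc}
\toprule
Connected graph $H$ & Graph given & Graph unknown & Peeling\\
 & $g$ & $g+1$ & $\kappa+2$\\
\midrule
Tree & $2$ & $3$ & $3$\\
Rectangular grid, both sides at least $2$ & $3$ & $4$ & $4$\\
Planar & $\le4$ & $\le5$ & $\le7$\\
Chordal, largest clique of size $\omega$ & $\omega$ & $\omega+1$ & $\omega+1$\\
Maximum degree $s$ & $\le s+1$ & $\le s+2$ & $\le s+2$\\
\bottomrule
\end{tabular}
\caption{Sufficient embedding dimensions from Theorems~\ref{thm:weights}, \ref{thm:main} and~\ref{thm:alg}.}\label{tab}
\end{table}

For $g\ge3$, take a clique on $g-1$ vertices and join at least two further vertices to all of it. This graph has $g(H)=g$ and satisfies the graph hypothesis of Theorem~\ref{thm:main}(iii), so with negative weights it needs exactly $g+1$ dimensions. Likewise, five dimensions are needed for a negatively weighted planar graph that contains the complete graph on five vertices minus an edge. In contrast, the complete graph on $K\ge3$ vertices has $g=K$, and $g$ dimensions suffice. In that case the first paragraph of Appendix~\ref{app:main} identifies $G$ and $\Gamma$, and $Y$ is invertible by Lemma~\ref{lem:transfer}.

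\appendix
\section*{Appendix}

\section{Proofs on the Symmetry of the Eigenpairs}

In this section we show that no algebraic relation distinguishes the leading eigenpairs from the others, and we deduce Theorem~\ref{thm:cluster}. Conjugating eigenvectors by field automorphisms is a familiar device for integer matrices in spectral graph theory; see, e.g., \citet{gm}. We use it over the field $\FF=\QQ(\theta)\subset\RR$. By Assumption~\ref{as:gen}, the entries of $\theta$ may be treated as indeterminates.

\subsection{The Galois Group}

We use the specialization theorem \citep[Chapter VII, \S2]{lang}. Let $f$ be a monic polynomial over an integrally closed domain, and suppose that a homomorphism into another domain sends $f$ to a separable polynomial $\bar f$. Then $f$ is separable. Moreover, for a suitable matching of the roots, the Galois group of $\bar f$ is a subgroup of that of $f$. Both groups are taken over the fraction fields.

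\begin{lemma}\label{lem:galois}
The characteristic polynomial of $\Sigma$ is separable, and its Galois group over $\FF$ is the full symmetric group $S_d$.
\end{lemma}

\begin{proof}
The coefficients lie in $\QQ[\theta,1/\det O]$, so it suffices to prove the claim for one specialization. Choose a representative code in each cluster, numbered so that code $k$ represents $G_k$, and set its $\gamma_k$ to zero. Then $\Sigma$ is the covariance of a vector whose first $K$ coordinates have precision $O$, and whose other coordinates are noisy copies of their representatives. With $w_i=1/\gamma_i$, its inverse is
\[
\Omega=\begin{pmatrix}O&0\\0&0\end{pmatrix}+\sum_{k=1}^K\ \sum_{i\in G_k\setminus\{k\}}w_i(e_i-e_k)(e_i-e_k)\T .
\]
Inverting the roots does not change the Galois group. So consider $f(x)=\det(xI-\Omega)$ over $\QQ[O,w]$, and specialize further so that $H$ is a tree. The polynomial $f$ is homogeneous in $x$ and the parameters jointly, and $\det\Omega=\det O\prod_iw_i\neq0$.

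We prove the claim for all such $\Omega$, allowing $K=1$, by induction on $d$. The case $d=1$ is trivial. Let $d\ge2$. If some code $v\in G_k$ is not a representative, put $t=w_v$ and $a=0$. Otherwise let $v$ be a leaf of the tree with neighbor $k$, and put $t=O_{vk}$ and $a=O_{vv}$. In both cases
\[
f|_{t=0}=(x-a)f_1,
\]
where $f_1$ is the polynomial of the same kind with $v$ deleted. We have $f_1(a)\ne0$: in the first case the determinant is nonzero, and in the second $a$ does not occur in $f_1$. By induction and specialization, $f$ is separable and its group contains all permutations fixing one particular root. Hence either the group is $S_d$, or that root $\ell$ lies in $\QQ(O,w)$.

Suppose the latter. By Gauss's lemma and homogeneity, $\ell$ is a linear form in the parameters, and it is nonzero since $\det\Omega\ne0$. If $d\ge3$, then $f_1$ is irreducible of degree at least two, so $\ell|_{t=0}=a$. If $d=2$, both roots are linear forms, and we choose the one with $\ell|_{t=0}=a$. Thus $\ell=a+ct$ for some $c\in\QQ$.

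Now set to zero all parameters other than $t$, $O_{kk}$ and $a$. This leaves $\ell$ unchanged. It turns $f$ into $x^{d-2}q(x)$, where $q$ is the characteristic polynomial of
\[
\begin{pmatrix}t&-t\\-t&O_{kk}+t\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}a&t\\t&O_{kk}\end{pmatrix},
\]
according to the case. So $q(\ell)=0$. But the discriminant of $q$ is $(O_{kk}-a)^2+4t^2$, which is not a square. This contradiction completes the induction.
\end{proof}

Rescaling eigenvectors affects neither \eqref{eq:emb}, nor stresses, nor linear relations among rows. We may therefore use the following normalization in the algebraic arguments. The simple eigenvalue $\lambda_1$ has an eigenvector in $\FF(\lambda_1)^d$. Its Galois conjugates are eigenvectors for $\lambda_1,\dots,\lambda_d$ and form a basis. Hence the first coordinate is nonzero in one of them, and so in all. Scale each $u_a$ to have first coordinate $1$, and put $b_a=A\T u_a$ and $y_a=Qb_a$. These vectors have entries in $\FF(\lambda_a)$. Every permutation $\sigma\in S_d$ defines an automorphism of $\FF(\lambda_1,\dots,\lambda_d)$ that fixes $\FF$ and satisfies
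\begin{equation}\label{eq:sym}
\sigma(\lambda_a,u_a,b_a,y_a)=(\lambda_{\sigma(a)},u_{\sigma(a)},b_{\sigma(a)},y_{\sigma(a)}).
\end{equation}

\begin{lemma}\label{lem:transfer}
If $z_1,\dots,z_m\in\FF^d$ are linearly independent and $m\le r$, then $z_1\T U,\dots,z_m\T U$ are linearly independent. In particular, any set of at most $r$ rows of $U$ is linearly independent, and the same holds for $Y$.
\end{lemma}

\begin{proof}
The $m\times d$ matrix $(z_j\T u_a)$ has rank $m$, so it has a nonzero $m\times m$ minor. By \eqref{eq:sym}, an automorphism carries this minor to the minor on the first $m$ columns, which is therefore nonzero. For the last statement, note that $U_i=e_i\T U$ and $Y_k=(AQe_k)\T U$, and that $AQ$ has full column rank.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cluster}}\label{app:cluster}

The eigenvalues are distinct by Lemma~\ref{lem:galois}. Put $z=\Sigma(e_i-e_j)\in\FF^d$, so that $z\T U=(U_i-U_j)\Lambda$. If $i$ and $j$ are in the same cluster, then $z=\gamma_ie_i-\gamma_je_j$. This gives the stated representation, which is unique by Lemma~\ref{lem:transfer}.

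Now let $i\in G_k$ and $j\in G_l$ with $k\ne l$. Since $d\ge r\ge3$, there is a third code $h$. If $h\in G_m$, then the $h$th coordinate of $z$ is $Q_{km}-Q_{lm}$. Regard the entries of $Q$ as rational functions on $\cL_H$. None is identically zero, because $H$ is connected: if $O$ is the identity minus a small positive multiple of the adjacency matrix, then all entries of $Q$ are positive. Multiplying row $k$ and column $k$ of $O$ by $t$ divides $Q_{km}/Q_{lm}$ by $t$, also when $m\in\{k,l\}$. So this ratio is not constant, and $Q_{km}\ne Q_{lm}$ at the generic point $\theta$. Hence $e_i,e_j,z$ are independent. By Lemma~\ref{lem:transfer}, so are $U_i$, $U_j$ and $(U_i-U_j)\Lambda$. \qed

\section{Proofs on the Stresses of the Embedding}

By the symmetry \eqref{eq:sym}, it will be enough to find one matrix on $H$ with a simple spectrum, together with some $r$ of its eigenvectors that have few stresses. We obtain the matrix as the Lagrange multiplier of an optimization over a linkage. The use of Sard's theorem on such linkages is standard in rigidity theory \citep{hendrickson}, and multipliers of embedding problems appear as edge weights in \citet{sun}. The delicate point is to exclude repeated eigenvalues. We use basic facts on the dimension of semialgebraic sets \citep[Section 2.8]{bcr}.

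\subsection{Matrices with a Repeated Eigenvalue}

Prescribing the spectrum imposes $K$ conditions on the $K+|E|$ entries. The next lemma shows that, on a connected graph, a repeated eigenvalue costs at least one more. The finiteness argument at its start is the one behind the additive inverse eigenvalue theorem of \citet{friedland}.

\begin{lemma}\label{lem:repeat}
Let $H$ be connected, and let $\chi$ be a real monic polynomial of degree $K$ with a repeated root. Then the set $Z_\RR=\{W\in\cL_H:\det(xI-W)=\chi(x)\}$ has dimension at most $|E|-1$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of complex symmetric matrices supported on $H$ and the diagonal whose characteristic polynomial is $\chi$. Let $\pi:Z\to\CC^E$ record the edge entries. The $j$th equation of $Z$ equates the $j$th elementary symmetric polynomial of the diagonal entries to an expression of lower degree in those entries. The elementary symmetric polynomials have no common zero except the origin, so they generate all monomials of sufficiently high degree. Hence the coordinate ring of $Z$ is a finite module over the polynomials in the edge entries. That is, $\pi$ is a finite map. It sends closed subvarieties to closed subvarieties of the same dimension, and $\dim Z\le|E|$.

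Suppose that $\dim Z_\RR\ge|E|$. The complex Zariski closure of $Z_\RR$ then has an irreducible component $Z_0$ of dimension $|E|$. Let $\chi_0$ be the squarefree part of $\chi$. Real symmetric matrices are diagonalizable, so $\chi_0(W)=0$ on $Z_\RR$, and hence on $Z_0$. Therefore \emph{every matrix in $Z_0$ is diagonalizable}.

Since $\pi(Z_0)=\CC^E$, there is a diagonal matrix $D\in Z_0$. As $\chi$ has a repeated root, $D_{kk}=D_{ll}=\mu$ for some $k\neq l$. Let $P\subseteq E$ be the edge set of a path from $k$ to $l$. Intersect $Z_0$ with the $|E|-|P|$ hyperplanes on which the edge entries outside $P$ vanish, and let $Z_1$ be an irreducible component through $D$. By Krull's theorem $\dim Z_1\ge|P|$, so $\pi(Z_1)=\CC^P$. The matrices in $Z_1$ with all path entries nonzero thus form a nonempty Zariski open subset of $Z_1$. Such a subset is dense in the Euclidean topology, so it contains matrices $W$ arbitrarily close to $D$.

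Each such $W$ is the direct sum of a diagonal matrix and a tridiagonal matrix $J$ on the vertices of the path. The characteristic polynomial of $J$ is one of the finitely many monic divisors of $\chi$. For $W$ close to $D$, it therefore equals that of the corresponding block of $D$, and has $\mu$ as a multiple root. On the other hand, all entries next to the diagonal of $J$ are nonzero, so $J-\mu I$ has a kernel of dimension at most one. Thus $W\in Z_0$ is not diagonalizable, a contradiction.
\end{proof}

\subsection{Eigenvectors without Stress}

\begin{lemma}\label{lem:witness}
Let $H$ be connected, $r\le K$ and $\delta_r(H)=0$. Then there is a positive definite $W\in\cL_H$ with distinct eigenvalues, and a matrix $X\in\RR^{K\times r}$ of eigenvectors for $r$ of them, such that $\cS_H(X)=0$.
\end{lemma}

\begin{proof}
Let $\phi(X)$ be the orthogonal projection of $XX\T$ onto $\cL_H$ in the trace inner product. The adjoint of the differential of $\phi$ at $X$ is $\Delta\mapsto2\Delta X$. So $X$ is a regular point of $\phi$ exactly when $\cS_H(X)=0$. A regular point exists by hypothesis, so the image of $\phi$ contains an open set. By Sard's theorem, the set $\mathcal R$ of regular values in the image has positive measure in $\cL_H$.

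Let $\mathcal B$ be the semialgebraic set of triples $(W,M,X)$ such that $W\in\cL_H$ has a repeated eigenvalue, $M=\diag(\mu_1,\dots,\mu_r)$ has distinct real entries, and $WX=XM$. To bound its dimension, fix the number $n<K$ of distinct eigenvalues of $W$ and the set $N$ of nonzero columns of $X$. The characteristic polynomial ranges over a set of dimension $n$. By Lemma~\ref{lem:repeat}, $W$ ranges over a set of dimension at most $n+|E|-1$.

Now fix $W$. An index $a\notin N$ contributes the one free parameter $\mu_a$. For $a\in N$, there are finitely many choices of $\mu_a$, and the $a$th column lies in an eigenspace of some dimension $m_a$. Since the $\mu_a$ are distinct, $\sum_{a\in N}(m_a-1)\le K-n$. The pairs $(M,X)$ thus form a set of dimension at most $r+K-n$. Altogether
\[
\dim\mathcal B\le K+|E|+r-1<\dim(\cL_H\times\RR^r).
\]
So the image of $\mathcal B$ under $(W,M,X)\mapsto(\phi(X),M)$ has measure zero. Choose $(S,M)$ outside this image, with $S\in\mathcal R$ and with distinct entries in $M$.

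The fiber $\phi^{-1}(S)$ is nonempty and consists of regular points. It is compact, because the diagonal of $S$ fixes the norms of the rows. Let $X$ maximize $\tr(XMX\T)$ on it. By the Lagrange multiplier rule, $XM=WX$ for some $W\in\cL_H$. By the choice of $(S,M)$, the eigenvalues of $W$ are distinct. Since $X$ is regular, $\cS_H(X)=0$.

The nonzero columns of $X$ are eigenvectors of $W$ for distinct eigenvalues. Replace any zero columns by eigenvectors for further distinct eigenvalues, which creates no stress. Finally, add a multiple of the identity to make $W$ positive definite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

By definition $\dim\cS_H(Y)\ge\delta_r(H)$, and we prove the reverse inequality. If $r=1$, then $Y$ has no zero entry by Lemma~\ref{lem:transfer}. The map $\Delta\mapsto\Delta Y$ is then onto $\RR^K$, so its kernel is as small as possible. If $r\ge K$, then $Y$ has rank $K$ by the same lemma, and there is no stress. So let $2\le r<K$.

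A spanning tree of $H$ has $\delta_r=0$, by the bound $g\le\kappa+1$ of Section~\ref{sec:ex}. Choose $X_0\in\RR^{K\times r}$ attaining the minimum both for this tree and for $H$. Add edges of $H$ to the tree as long as this creates no stress at $X_0$. By basis extension, we obtain a connected spanning subgraph $H_0$ with $\delta_r(H_0)=0$ that omits exactly $\delta_r(H)$ edges. Apply Lemma~\ref{lem:witness} to $H_0$ to obtain $W\in\cL_{H_0}\subseteq\cL_H$ and $X$. Since $\cS_H(X)$ meets $\cL_{H_0}$ only in zero, $\dim\cS_H(X)\le\delta_r(H)$.

Let $D=A\T A$, the diagonal matrix of cluster sizes, and consider the limiting parameter
\[
O_0=D^{1/2}WD^{1/2},\qquad\Gamma_0=0.
\]
Its covariance is $(AD^{-1/2})W^{-1}(AD^{-1/2})\T$, and $AD^{-1/2}$ has orthonormal columns. So if $Wx=\mu x$ with $x\ne0$, then $u=AD^{-1/2}x$ is an eigenvector of this covariance for the simple eigenvalue $1/\mu$, and
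\[
O_0^{-1}A\T u=\mu^{-1}D^{-1/2}x .
\]
Nonzero rescalings of the rows and columns of $X$ do not change $\dim\cS_H(X)$. Thus, at this parameter, there are $r$ simple eigenvalues whose vectors $QA\T u$ have a stress space of dimension at most $\delta_r(H)$.

Simple eigenpairs vary continuously, and the dimension of a kernel is upper semicontinuous. Hence the same holds at some nearby generic parameter $\theta'$ for the partition $G$ and the graph $H$. The isomorphism $\QQ(\theta')\to\QQ(\theta)$ sending $\theta'$ to $\theta$ extends to the splitting fields of the two characteristic polynomials. It carries the chosen eigenpairs, normalized as in \eqref{eq:sym}, to $r$ eigenpairs of $\Sigma$. By \eqref{eq:sym} we can arrange that these are the leading ones. Field isomorphisms preserve the rank of the linear system $\Delta Y=0$, so $\dim\cS_H(Y)\le\delta_r(H)$.

By Proposition~\ref{prop:eq}, every $O'\in\cL_H$ that gives the same embedding lies in $O+\cS_H(Y)$. Conversely, let $O'$ lie in this space and be close to $O$. Then $O'$ is positive definite and $\Sigma'U=U\Lambda$. The other eigenvalues of $\Sigma'$ remain below $\lambda_r$, because those of $\Sigma$ are strictly below it. \qed

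\section{Proofs on Graph Recovery}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The clusters and the noise.}
Let $r\ge3$, and let $(G',O',\Gamma')$ share the embedding and have at most $K$ clusters. If $i\ne j$ lie in one cluster of $G'$, then $\Sigma'(e_i-e_j)=\gamma'_ie_i-\gamma'_je_j$, and so
\[
(U_i-U_j)\Lambda=\gamma'_iU_i-\gamma'_jU_j .
\]
By Theorem~\ref{thm:cluster}, $i$ and $j$ lie in one cluster of $G$, and $\gamma'_i=\gamma_i$. Hence $G'$ refines $G$. As it has at most $K$ clusters, $G'=G$, and then $\Gamma'=\Gamma$. By Proposition~\ref{prop:eq},
\begin{equation}\label{eq:comp}
O'y_a=b_a\qquad(a\le r).
\end{equation}

We now prove (i). Since $H$ has an edge, $g\ge2$ and $r\ge3$, so the preceding paragraph applies. Let $H'$ be the graph of $O'$, with at most $|E|$ edges, and put $Y^{(g)}=(y_1,\dots,y_g)$.

\paragraph{The competing graph has no stress at $Y^{(g)}$.}
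Suppose that $0\neq\Delta\in\cS_{H'}(Y^{(g)})$. The $g+1$ largest eigenvalues of $\Sigma'$ are $\lambda_1>\dots>\lambda_{g+1}$, so $\lambda_1,\dots,\lambda_g$ are simple eigenvalues of $\Sigma'$. Choose a small real $t$ that is transcendental over the field generated by $\theta$ and the entries of $O'$ and $\Delta$. Put $O''=O'+t\Delta$ and $\Sigma''=A{O''}^{-1}A\T+\Gamma$. By Proposition~\ref{prop:eq}, $(\lambda_a,u_a)$ is an eigenpair of $\Sigma''$ for each $a\le g$. These eigenvalues are still simple, because $t$ is small.

Let $\mathbb L$ be the field of real numbers algebraic over $\QQ(O'',\Gamma)$. Write $|\theta|$ for the number of entries of $\theta$. Since $O''\in\cL_{H'}$ and $H'$ has at most $|E|$ edges, $\mathbb L$ has transcendence degree at most $|\theta|$ over $\QQ$.

For $a\le g$, the eigenvalue $\lambda_a$ of $\Sigma''$ lies in $\mathbb L$. It is simple and $u_a$ has first coordinate $1$, so $u_a$ has entries in $\mathbb L$. The same then holds for $b_a=A\T u_a$ and $y_a={O''}^{-1}b_a$. By Theorem~\ref{thm:weights}, $O$ is the unique solution in $\cL_H$ of the linear system $Oy_a=b_a$, $a\le g$. So the entries of $O$ lie in $\mathbb L$, and therefore all entries of $\theta$ do. But $\mathbb L$ also contains an entry $O'_{kl}+t\Delta_{kl}$ with $\Delta_{kl}\ne0$, which is transcendental over $\QQ(\theta)$. Its transcendence degree is thus at least $|\theta|+1$, a contradiction.

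\paragraph{One further eigenpair gives all the others.}
We now know that $O'$ is the unique solution in $\cL_{H'}$ of the first $g$ equations in \eqref{eq:comp}. Its entries therefore lie in $\FF(\lambda_1,\dots,\lambda_g)$. For any $a>g+1$, the automorphism \eqref{eq:sym} that exchanges $g+1$ and $a$ fixes this field. Applying it to the equation $O'y_{g+1}=b_{g+1}$ gives $O'y_a=b_a$. Hence $(O'-O)y_a=0$ for all $a\in[d]$. The vectors $y_a=QA\T u_a$ span $\RR^K$, so $O'=O$. This proves (i).

\paragraph{The lower bounds.}
Part (ii) follows from Theorem~\ref{thm:weights}. For (iii), take $r=g$, and let $V$ be a set of $g+1$ vertices in which at most one pair is not an edge. There is a nonzero $z\in\RR^K$ supported on $V$ with $z\T Y=0$. By Lemma~\ref{lem:transfer}, all its entries on $V$ are nonzero. Since $g\ge3$, the set $V$ contains a triangle of $H$, and two vertices $k,l$ of this triangle satisfy $z_kz_l>0$. Put
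\[
t=-\frac{O_{kl}}{z_kz_l}>0,\qquad O'=O+tzz\T .
\]
The graph of $O'$ has lost the edge $\{k,l\}$ and gained at most one edge. We have $O'Y=B$, so $\Sigma'U=U\Lambda$ for the model $(G,O',\Gamma)$. Moreover $O'\succeq O$, so $O'$ is positive definite and $\Sigma'\preceq\Sigma$. The orthogonal complement of the columns of $U$ is invariant under both covariances. On it, all eigenvalues of $\Sigma'$ are therefore at most $\lambda_{g+1}<\lambda_g$. So this model shares the embedding. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

First let $\varepsilon=\tau=0$. Since $\kappa\ge1$, we have $r\ge3$. Steps I and II then return $G$, $\Gamma$, $B$ and $Y$, by Theorem~\ref{thm:cluster} and \eqref{eq:emb}.

In Step III, suppose that all rows outside $R$ have been recovered. For $k\in R$, let $o^{(k)}\in\FF^K$ be the $k$th column of $O$ with its entries outside $R$ set to zero. By \eqref{eq:emb},
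\[
\hat\rho_k=\sum_{l\in R}O_{kl}Y_l=(AQo^{(k)})\T U .
\]
Let $k\in T\subseteq R$ with $|T|<r$. If $T$ does not contain the support of $o^{(k)}$, then $AQo^{(k)}$ and the vectors $AQe_l$, $l\in T$, are linearly independent. By Lemma~\ref{lem:transfer}, the regression then has a nonzero residual. If $T$ contains the support, the residual is zero. The coefficients are then the entries $O_{kl}$, since the regressors are independent.

Some $k\in R$ has at most $\kappa$ neighbors in $R$, so there is a fit with $|T|\le\kappa+1<r$. For a fit with smallest $|T|$, the set $T$ equals the support of $o^{(k)}$. Thus row $k$ is recovered, and induction gives $\hat O=O$. Each of the $K$ rounds examines only pairs $(k,T)$ with $|T|\le\kappa+1$, which gives the count of regressions.

For the perturbation, consider the exact regressions just described: one for each pair $(i,j)$, and one for each triple $(R,k,T)$ with $|T|<r$. There are finitely many, and each has linearly independent regressors. Let $\eta>0$ be a lower bound for the norms of their nonzero residuals. The eigenvalues of $\Sigma$ are simple, so $(\hat U,\hat\Lambda)$ is a locally Lipschitz function of $\hat\Sigma$ for a suitable choice of column signs. These signs do not affect the procedure. Least squares coefficients and residuals are locally Lipschitz wherever the regressors are independent.

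Hence there is a constant $C_1$ such that, for small $\varepsilon$ and as long as all earlier decisions were correct, every computed coefficient and residual is within $C_1\varepsilon$ of its exact value. If $C_1\varepsilon\le\tau<\eta/2$, a perturbed regression then fits precisely when the exact one does. So every decision is correct, by induction. Taking $C=2C_1$ and $c$ small enough gives the error bound, and also ensures that no estimated edge weight is zero. \qed

\end{document}
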